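# The Euler characteristic decides the complexity of KKT points in couple-constrained minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Ye recently showed that, under the Mangasarian–Fromovitz constraint qualification (MFCQ), calm local minimax points of problems with coupled constraints satisfy a Karush–Kuhn–Tucker (KKT) system. We determine whether this system has a solution, and how hard it is to find one, without any convexity. For compact inequality systems satisfying MFCQ, a KKT point always exists. For every fixed polynomial system of this kind, extended by box-constrained variables, we prove a dichotomy for quadratic objectives. Computing an approximate KKT point is PPAD-complete if some component of the feasible set has nonzero Euler characteristic. Otherwise it is complete for the class of total search problems associated with Frege proofs, which contains PLS, PPA and PPP. For example, a single constraint $\|y\|\ge 1$ in $\mathbb R^m$ gives the first case for odd $m$ and the second for even $m$.

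**Key words.** Minimax problem, Coupled constraints, KKT point, Euler characteristic, Total search problem, Frege proofs

## 1 Introduction

The subject of this paper is the problem
$$
\min_{x\in X}\max_{y\in Y(x)} f(x,y),\qquad X:=\{x\in\mathbb R^n\mid \phi(x)\le0\},\quad Y(x):=\{y\in\mathbb R^m\mid\varphi(x,y)\le0\}, \tag{Min-Max}
$$
with continuously differentiable data. No convexity or concavity is assumed, and $n=0$ is allowed.

Global solution is NP-hard even for linear coupled constraints [26], so local notions are used. Jin et al. [16] introduced local minimax points, Dai and Zhang [8] extended them to coupled constraints, and Ma et al. [20] singled out the calm ones. Put $L:=f+\phi^T\alpha-\varphi^T\beta$. Ma and Ye [21, Corollary 5.1] proved that, under MFCQ, every calm local minimax point solves
$$
\nabla_{(x,y)}L(x,y,\alpha,\beta)=0,\qquad 0\le-\phi(x)\perp\alpha\ge0,\qquad 0\le-\varphi(x,y)\perp\beta\ge0. \tag{1.1}
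$$
Solutions of (1.1) are called *KKT points*. They are the target of algorithms such as [19], which assume a concave inner problem. In general, local minimax points need not exist and global minimax points need not be stationary [16]. So it is not evident that (1.1) is solvable.

The complexity of stationary points is well understood for convex feasible sets. Daskalakis et al. [9] proved PPAD-completeness when both players share a convex constraint. Bernasconi and Castiglioni [4] proved it for boxes, and Bernasconi et al. [5] for quadratic objectives on boxes; see [17, 25] for one variable per player. Brouwer's theorem keeps all these problems in PPAD. We show that a nonconvex constraint can remove this ceiling, and we identify exactly when it does.

Let $Z:=\{(x,y)\mid x\in X,\ y\in Y(x)\}$. Call the system $\mathcal S=(\phi,\varphi)$ *regular* if:

- $Z$ is nonempty and compact, and $Y(x)\neq\emptyset$ for all $x\in X$;
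- MFCQ holds for $\phi\le 0$ at every $x\in X$;
- MFCQ holds for $\varphi(x,\cdot)\le0$ at $y$ for every $(x,y)\in Z$.

An *$\varepsilon$-KKT point* is a feasible point with multipliers $\alpha,\beta\ge0$ such that $\|\nabla L\|\le\varepsilon$ and $-\phi^T\alpha-\varphi^T\beta\le\varepsilon$. Each regular system of polynomials with rational coefficients defines a search problem.

> **KKT($\mathcal S$).** Given a rational $\varepsilon\in(0,1)$ and a quadratic polynomial $f$ with rational coefficients, find an $\varepsilon$-KKT point of
> $$\min_{x\in X,\ \xi\in[0,1]}\ \ \max_{y\in Y(x),\ w\in[0,1]^k} f(x,\xi,y,w).$$

Numbers are written in binary, and $k$ is part of the input. The class FREGE, recalled in Section 2, contains PLS, PPA and PPP, and hence PPAD.

**Theorem 1.1 (dichotomy).** *If some connected component of $Z$ has nonzero Euler characteristic, then* KKT($\mathcal S$) *is* PPAD*-complete. Otherwise it is* FREGE*-complete.*

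To illustrate, take the separation constraint
$$
X=[-1,1]^m,\qquad Y(x)=\{y\in[-3,3]^m\mid \|y-x\|^2\ge1\}.
$$
Here $Z$ is homotopy equivalent to $S^{m-1}$. The problem is therefore PPAD-complete in three-dimensional space and FREGE-complete in the plane. The same parity rule holds for $n=0$ and $Y=\{y\in[-2,2]^m\mid\|y\|^2\ge1\}$. Thus a quadratic objective, one minimizing variable and a box with one circular hole already give a problem that is hard for PLS, PPA and PPP simultaneously. It has no polynomial-time reduction to Brouwer's theorem unless all three classes are contained in PPAD. Each of these inclusions fails relative to an oracle (see [24, Section 2]).

The paper makes three contributions.

- It proves that (1.1) is solvable for every regular system and every $C^1$ objective.
- It classifies the complexity of (1.1) for all fixed regular polynomial systems, coupled or not.
- It gives FREGE-complete problems whose input is only a quadratic polynomial and a tolerance. The complete problems in [1, 2, 18, 24] are specified by circuits or machines.

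Section 2 collects preliminaries, and Section 3 proves existence. Section 4 constructs objectives whose KKT points solve a given search problem, and Section 5 makes them quadratic. Section 6 proves the upper bounds, and Section 7 concludes.

## 2 Notations and Preliminaries

**Notations.** We write $z=(x,y)$, $t_+=\max\{t,0\}$ and $[N]=\{0,\dots,N-1\}$. The set $Z_\partial$ consists of the points of $Z$ with $x\in\partial X$. Homology has coefficients in $\mathbb F_2$, and $\chi$ is the Euler characteristic. Reductions are polynomial-time many-one reductions.

An object is *fixed* if it does not depend on the instance. The letter $\Lambda$ denotes a polynomial-time computable bound of size $2^{\mathrm{poly}}$. It may change from line to line. It may depend on parameters already chosen, but not on those chosen later. Parameters said to be large or small enough have polynomial bit length.

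We use the step function and the bump
$$
H(t):=2t_+^2-4(t-\tfrac12)_+^2+2(t-1)_+^2,\qquad \omega(t):=H(2t+\tfrac32)-H(2t-\tfrac12).
$$
Both take values in $[0,1]$. We have $H=0$ for $t\le0$ and $H=1$ for $t\ge1$. Also $\omega=1$ for $|t|\le\frac14$, $\omega=0$ for $|t|\ge\frac34$, and $\sum_{i\in\mathbb Z}\omega(t-i)=1$.

**Definition 2.1 (stationarity).** A point $a$ of a convex set $C$ is *$\delta$-stationary* for maximizing $F$ on $C$ if $\nabla F(a)^T(a'-a)\le\delta$ for all $a'\in C$. For minimization, replace $F$ by $-F$.

At an $\varepsilon$-KKT point, any block of $k$ box variables of one player is $(1+\sqrt k)\varepsilon$-stationary.

**Definition 2.2 (admissible functions).** A $C^1$ function of a fixed number of variables, depending on the instance, is *admissible* if:

- its value and gradient can be computed to any given number of bits in polynomial time;
- on each fixed cube, the function, its gradient and the Lipschitz constant of its gradient are bounded by $\Lambda$.

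**Lemma 2.1 (inward field).** *Let $\mathcal S$ be regular. There are $\sigma_0\in(0,\frac14]$ and a polynomial field $e=(e_x,e_y)$ with rational coefficients such that, within distance $\sigma_0$ of $Z$,*
$$
\nabla\phi_i^Te_x\le-1\ \text{ if }\phi_i\ge-\sigma_0,\qquad |\nabla_x\varphi_j^Te_x|+\nabla_y\varphi_j^Te_y\le-1\ \text{ if }\varphi_j\ge-\sigma_0. \tag{2.1}
$$

*Proof.* At each point of $Z$, MFCQ gives a vector satisfying these inequalities strictly for the active constraints: choose $e_x$ first and then $e_y$. The strict inequalities are convex in $e$ and persist nearby. Use a partition of unity, polynomial approximation and compactness. ∎

In particular, $\partial Z$ is the set of points of $Z$ with an active constraint, and $z\mapsto z+\tau e(z)$ maps $Z$ into its interior for small $\tau>0$. Call a field $v$ *compatible* if, at every point of $Z$, $\nabla\phi_i^Tv_x>0$ and $\nabla\varphi_j^Tv<0$ for all active $i$ and $j$. The field $\bar e:=(-e_x,e_y)$ is compatible.

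**Lemma 2.2 (degree).** *Let $\mathcal S$ be regular and polynomial. Every component $Z_0$ of $Z$ satisfies $\deg(-e,\operatorname{int}Z_0)=\chi(Z_0)$. If $\chi(Z_0)=0$ for all components, there is a compatible polynomial field with rational coefficients and no zero on $Z$.*

*Proof.* The compact semialgebraic set $Z_0$ is triangulable. Its self-map $z\mapsto z+\tau e(z)$ is homotopic to the identity, so the first claim is the Lefschetz–Hopf theorem [10, Chapter VII]. Pushing paths along $e$ shows that $\operatorname{int}Z_0$ is connected.

If $\chi(Z_0)=0$, then $\bar e$ also has degree zero on $\operatorname{int}Z_0$. Choose a smooth compact connected domain in $\operatorname{int}Z_0$ whose interior contains the zeros of $\bar e$ in $Z_0$. By Hopf's extension theorem [14, Chapter 5], $\bar e$ can be changed inside this domain so that it has no zero. Do this in every component and approximate by a polynomial field. ∎

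**Definition 2.3 (the class FREGE).** FREGE is the class of NP search problems reducible to one whose totality is provable in Buss's theory $U^1_2$ [6]. Equivalently [2], it is the class of problems reducible to finding an error in an exponentially long, succinctly given Frege proof of a contradiction.

We use a characterization that involves no logic. A *question* is a triple $(C,c,t)$, where $C$ is a Boolean circuit from $\{0,1\}^\ell$ to itself, $c\in\{0,1\}^\ell$ and $t\in[2^\ell]$. Its intended answer is the iterate $C^t(c)$. A list of answered questions is *consistent* if:

- equal questions have equal answers;
- each question $(C,c,0)$ has answer $c$;
- whenever $(C,c,t)$ and $(C,c,t+1)$ have answers $a$ and $a'$, we have $a'=C(a)$.

> **RUN.** Given circuits that compute the $j$th of $l$ questions from the answers $a_1,\dots,a_{j-1}$, find a consistent *transcript* $(a_1,\dots,a_l)$.

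**Proposition 2.1 ([1, 24]).** FREGE *contains* PLS*,* PPA *and* PPP*. Every problem in* FREGE *reduces to* RUN.

Both statements are in [24, Sections 5 and 9], where RUN appears as the local problem for PSPACE computations. The second also follows from the witnessing theorem of [1] and Buss's witnessing theorem for $S^1_2$. Together these give a polynomial-time algorithm that queries a purported polynomial-space computation and returns either a solution or a local error in it. On a consistent transcript it must return a solution.

## 3 Existence of KKT points for the minimax problem

**Proposition 3.1 (a nonzero homology class).** *Let $\mathcal S$ be regular. There are a finite covering $\tilde Z\to Z$ and $p\ge n$ such that $H_p(\tilde Z,\tilde Z_\partial)\ne0$, where $\tilde Z_\partial$ is the preimage of $Z_\partial$.*

*Proof.* By (2.1), there is a constant $C$ such that
$$
y+C\|x'-x\|\,e_y(x,y)\in Y(x')
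$$
whenever $(x,y)\in Z$ and $\|x'-x\|$ is below a uniform threshold. This formula, applied on short time intervals, lifts homotopies of compact spaces. So $Z\to X$ is a Serre fibration.

By MFCQ, $X$ and each $Y(x)$ are, near their boundary points, epigraphs of continuous functions. They are therefore compact topological manifolds with boundary, and $H_*(Y(x))$ is a finite group. Choose a finite covering $\tilde X\to X$ over which the monodromy on this group is trivial, and let $\tilde Z$ be the pullback of $Z$.

Over a component $\tilde X_0$, the Serre spectral sequence [23, Chapter 9] has
$$
E^2_{ij}=H_i(\tilde X_0,\partial\tilde X_0)\otimes H_j(Y(x)).
$$
Let $r$ be the largest index with $H_r(Y(x))\ne0$. Then $E^2_{nr}\neq0$, because $\tilde X_0$ has a fundamental class. All terms with $i>n$ or $j>r$ vanish, so $E^2_{nr}$ survives. Take $p=n+r$. ∎

**Theorem 3.1 (existence).** *If $\mathcal S$ is regular and $f$ is $C^1$, then (1.1) has a solution.*

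*Proof.* We use the classical deformation argument. Suppose there is no KKT point. At each $z\in Z$ there is then a compatible vector $v$ with $\nabla f^Tv>0$. Otherwise, Gordan's theorem gives nonnegative multipliers for $f$ and the active constraints, not all zero, with
$$
\lambda\nabla f+\sum_i\alpha_i\nabla\phi_i-\sum_j\beta_j\nabla\varphi_j=0.
$$
Multiplying by $\bar e$ shows that $\lambda>0$, so $z$ would be a KKT point.

A partition of unity gives a smooth compatible field along which $f$ increases at a uniform rate on $Z$. Its trajectories keep $\varphi\le0$ as long as $x\in X$, so each reaches $Z_\partial$ in bounded time. They cross $Z_\partial$ strictly, so the hitting time is continuous. Thus $Z_\partial$ is a deformation retract of $Z$. The deformation lifts to every covering, which contradicts Proposition 3.1. ∎

## 4 Objectives that encode a search problem

Take an instance of RUN and number its transcripts $0,\dots,N-1$ in lexicographic order.

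**Lemma 4.1 (a chain of automata).** *There are $T\le\Lambda$, maps $S_{i,t}:[N]\to[N]$ $(0\le i\le N,\ 0\le t<T)$ and sets $R_{i,t}\subseteq[N]^2$ $(0\le i<N,\ 1\le t\le T)$, all computable in polynomial time, such that:*

1. *each $S_{i,0}$ is constant, and $(S_{i,0},S_{i+1,0})\in R_{i,1}$;*
2. *if transcript $i$ is inconsistent and $1\le t<T$, then $S_{i,t}\times S_{i+1,t}$ maps $R_{i,t}$ into $R_{i,t+1}$;*
3. *$R_{i,T}$ contains $(0,0)$ exactly when $i<N-1$, contains $(1,1)$ exactly when $i>0$, and contains no other pair.*

*Proof.* Put $T=2^\ell+1$. A state is a list $r=(r_1,\dots,r_l)$ of $\ell$-bit strings, read as an element of $[N]$. Let $(C_j,c_j,t_j)$ be the questions asked along transcript $i$. For $i=N$, use those of transcript $N-1$.

The map $S_{i,0}$ sets $r_j=c_j$ for all $j$. For $1\le t<T-1$, the map $S_{i,t}$ applies $C_j$ to $r_j$ for each $j$ with $t\le t_j$. The last map $S_{i,T-1}$ returns $1$ if $r<i$, and $0$ otherwise.

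For $1\le t<T$, read the state as answering $r_j$ to the question $(C_j,c_j,\min\{t-1,t_j\})$. Let $R_{i,t}$ consist of the pairs of states of automata $i$ and $i+1$ whose $2l$ answers are jointly consistent. Define $R_{i,T}$ by property 3. Property 1 is clear.

Steps with $t<T-1$ preserve consistency. Indeed, consider two questions with the same $(C,c)$. If their times are equal, their answers are equal, and advancing one or both keeps them consistent. If their times differ, the earlier one no longer advances. Then either neither answer changes, or the new times differ by at least two.

For the last step, let $(r,r')\in R_{i,T-1}$. We claim that $r'<i+1$ if and only if $r\le i$. This is trivial for $i=N-1$. Otherwise, let $j$ be the first position where transcripts $i$ and $i+1$ differ. Their first $j$ questions coincide, so $r$ and $r'$ agree in the first $j$ positions. After position $j$, transcript $i$ has only maximal entries and transcript $i+1$ has only zeros. The claim follows.

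The two outputs therefore agree unless $r=i$, and in that case transcript $i$ is consistent. Automaton $0$ always outputs $0$ and automaton $N$ always outputs $1$. This proves property 2. ∎

Call $\xi\in[0,1]$ *revealing* if some consistent transcript $i$ satisfies $|i-(N-1)\xi|<1$. A revealing $\xi$ solves the instance. The next lemma is the core of the paper. It gives a periodic function that increases with the periodic variable at every stationary point that is not revealing.

**Lemma 4.2 (an increasing periodic function).** *There are $\delta_G\ge\Lambda^{-1}$ and an admissible function $G(\theta,\xi,u)$, $u\in\mathbb R^6$, of period $1$ in $\theta$, with the following property. Suppose that $\xi$ is $\delta_G$-stationary for minimizing $G$ on $[0,1]$, that $u$ is $\delta_G$-stationary for maximizing $G$ on $[0,1]^6$, and that $\xi$ is not revealing. Then $\partial_\theta G\ge\frac12$.*

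*Proof.* Stationarity is invariant under rescaling. So we use $s=(N-1)\xi$ and two blocks $u^0,u^1\in[0,N-1]^3$. Block indices are read modulo $2$ and coordinate indices modulo $3$.

**Step 1: smoothing the automata.** For a block $u$, put $P_0:=1$ and
$$
\begin{aligned}
P_t(s,u)&:=\sum_{i\in[N]}\omega(s-i)\sum_{(r,r')\in R_{i,t}}\omega\big(3(u_i-r)\big)\,\omega\big(3(u_{i+1}-r')\big)\qquad(1\le t\le T),\\
P_{T+1}(s,u)&:=4s\,\omega\big(3(u_0-1)\big)+4(N-1-s)\,\omega(3u_0).
\end{aligned}
$$
Define $g_t(s,u):=\sum_{j=-1}^{N-1}\omega(s-j-\frac12)\,g_{t,j}(u)$, where
$$
\begin{aligned}
g_{t,j}(u)_i&:=\sum_{r\in[N]}\omega(u_i-r)\,S_{i,t}(r)\qquad(t<T,\ \ i=j,j+1,j+2),\\
g_{T,j}(u)&:=\Big(\sum_{r\in[N]}\omega(u_{j+1}-r)\,r,\ 0,\ 0\Big),
\end{aligned}
$$
and $S_{-1,t}=S_{N+1,t}=0$. For $s\in[0,N-1]$, each $g_t(s,\cdot)$ maps the cube into itself. At any point, all these sums have a bounded number of nonzero terms.

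We claim that, if $\xi$ is not revealing, then for all $u$ in the cube
$$
P_{t+1}\big(s,g_t(s,u)\big)\ge P_t(s,u)\qquad(0\le t\le T). \tag{4.1}
$$
Let $\omega(s-i)>0$. Then transcript $i$ is inconsistent, and only $j=i-1$ and $j=i$ contribute to $g_t$.

Suppose $1\le t<T$ and the $i$th inner sum of $P_t$ is positive. Then $u_i$ and $u_{i+1}$ are within $\frac14$ of the entries of some $(r,r')\in R_{i,t}$. Coordinates $i$ and $i+1$ of $g_t$ are therefore exactly $S_{i,t}(r)$ and $S_{i+1,t}(r')$. By Lemma 4.1, the $i$th inner sum of $P_{t+1}$ at $g_t$ has its largest possible value, $1$. For $t=0$ the same conclusion holds for every $u$. This proves (4.1) for $t<T$.

If the $i$th inner sum of $P_T$ is positive, then $u_i$ and $u_{i+1}$ are within $\frac14$ of the same bit $o$, and $g_T=(o,0,0)$. If $o=1$, then $i\ge1$ and $4s>1$. If $o=0$, then $i\le N-2$ and $4(N-1-s)>1$. Since $P_T\le1$ and $P_{T+1}\ge0$, (4.1) holds for $t=T$ as well.

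**Step 2: a path from $1$ to $0$.** Let $\Lambda_0$ be a common Lipschitz constant of the $P_t(s,\cdot)$. Put $J=2T+3$, $K=J\Lambda_0^2$, $\Phi_J:=0$, and
$$
\begin{aligned}
\Phi_{2t}&:=P_t(s,u^t)&&(0\le t\le T+1),\\
\Phi_{2t+1}&:=P_t(s,u^t)-K\|u^{t+1}-g_t(s,u^t)\|^2&&(0\le t\le T).
\end{aligned}
$$
Let $\lambda(\tau)=3\tau^2-2\tau^3$. For $\theta=(j+\tau)/J$ with $j\in[J]$ and $\tau\in[0,1]$, set
$$
G:=\theta+(1-\lambda(\tau))\Phi_j+\lambda(\tau)\Phi_{j+1}.
$$
Since $\Phi_0=1$, $\Phi_J=0$ and $\lambda'(0)=\lambda'(1)=0$, this extends to an admissible periodic function. With $E:=\Phi_j-\Phi_{j+1}$, we have
$$
\partial_\theta G=1-J\lambda'E,\qquad 0\le\lambda'\le\min\{\tfrac32,\ 6\sqrt\lambda,\ 6\sqrt{1-\lambda}\}.
$$
There are three cases.

- Let $j=2t$ with $t\le T$. Then $E=K\|u^{t+1}-g_t\|^2\in[0,\Lambda]$. Testing the stationarity of $u^{t+1}$ against $g_t$ gives $2\lambda E\le\delta_G$. Hence $\lambda'E\le6\sqrt{\delta_G\Lambda}$.
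- Let $j=2t+1$, and put $\rho=\|u^{t+1}-g_t\|$. By (4.1), $E\le\Lambda_0\rho-K\rho^2\le1/(4J)$. Hence $J\lambda'E\le\frac38$.
- Let $j=J-1$. Then $E=P_{T+1}\ge 0$ is affine in $s$. It vanishes at an endpoint of $[0,N-1]$, because its two bumps have disjoint supports. Testing the stationarity of $s$ against that endpoint gives $(1-\lambda)E\le\delta_G$. Again $\lambda'E\le6\sqrt{\delta_G\Lambda}$.

For $\delta_G$ small enough, $\partial_\theta G\ge\frac12$ in each case. ∎

With $G$ we can make an objective increase along any field, even one with closed orbits. The rapid oscillations used below are the standard device of convex integration [13].

**Proposition 4.1 (ascent along a field).** *Let $v$ be an admissible field on $\mathbb R^d$, let $D$ be a fixed cube, and let $\delta_0\in(0,1]$. One can construct in polynomial time an admissible $f(z,\xi,u)$ and numbers $c,\delta>0$ with the following property. If $z\in D$, $\|v(z)\|\ge\delta_0$, $\xi$ and $u$ are $\delta$-stationary for $f$ as in Lemma 4.2, and $\xi$ is not revealing, then $\nabla_zf^Tv\ge c/2$.*

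*Proof.* Fix $1$-periodic $C^3$ piecewise polynomials $b$ and $\tilde b$ with rational data as follows. We require $b'\ge-1/(4d)$ everywhere, $b'\ge1$ on a short interval $I$, and $\tilde b'\ge1$ outside $I+\mathbb Z$. Put $a_j:=v_j(2dv_j^2-\|v\|^2)_+^2$ and
$$
\begin{aligned}
g&:=\frac1M\sum_jv_j\,b(Mz_j),&\qquad A&:=\sum_jv_j^2\,b'(Mz_j),\\
\vartheta&:=\frac1M\sum_ja_j\,\tilde b(Mz_j),& B&:=\sum_ja_jv_j\,\tilde b'(Mz_j).
\end{aligned}
$$
Then $\nabla g^Tv=A+O(\Lambda/M)$ and $\nabla\vartheta^Tv=B+O(\Lambda/M)$.

If $Mz_j\in I+\mathbb Z$ for some $j$ with $a_j\ne0$, then $A\ge\|v\|^2/(4d)$. Otherwise $B\ge\sum_ja_jv_j\ge\|v\|^6/d$. So $\max\{A,B\}\ge c:=\delta_0^6/(4d)$ wherever $\|v\|\ge\delta_0$. Choose $C$, independent of $M$, such that $A+\frac12CB_+^3\ge c$ there. Define
$$
f:=g+\frac{C}{M'}\,B_+^2\,G(M'\vartheta,\xi,u).
$$
If $M$ and then $M'$ are large enough,
$$
\nabla_zf^Tv\ge A+CB_+^3\,\partial_\theta G-c/4 .
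$$
Let $\Lambda_G$ bound $|\partial_\theta G|$. If $CB_+^3(\Lambda_G+1)\le c/4$, then $CB_+^3\partial_\theta G\ge\frac12CB_+^3-c/4$. Otherwise the coefficient of $G$ in $f$ is at least $\Lambda^{-1}$. For $\delta$ small enough, Lemma 4.2 then gives $\partial_\theta G\ge\frac12$. The claim follows in both cases. ∎

## 5 Quadratic objectives

We now replace admissible objectives by quadratic ones. Simulating a circuit by auxiliary variables with geometrically decreasing weights is an idea of Fearnley et al. [11]; see also [5]. We combine it with a polyhedral approximation of the type introduced by Ben-Tal and Nemirovski [3].

A *bounded circuit* on a cube is a straight-line program of polynomial size, using $+$, $\times$ and rational constants, whose intermediate values are bounded by $\Lambda$ on that cube.

**Lemma 5.1 (approximation by circuits).** *Given an admissible $f$, a fixed cube and $\delta>0$, one can construct in polynomial time a bounded circuit whose gradient is within $\delta$ of $\nabla f$ on the cube.*

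*Proof.* For $a\in\mathbb Z^d$, let $\ell_a$ be the first-order Taylor polynomial of $f$ at $ha$, computed to accuracy $h^2$. Put
$$
f_h(z):=\sum_a\ell_a(z)\prod_j\omega(z_j/h-a_j).
$$
The weights sum to $1$ and have gradients of size $O(1/h)$. On their supports, $\ell_a-f=O(\Lambda h^2)$ and $\nabla(\ell_a-f)=O(\Lambda h)$. Hence $\|\nabla f_h-\nabla f\|\le\Lambda h$.

We first compute $f_h$ exactly using the extra gate $t\mapsto t_+^2$, which provides $H$ and $\omega$. After an integer shift, each coordinate $t=z_j/h$ lies in $[1,2^q-1]$, with $q$ polynomial. Starting from $n_0=0$, compute for $i=1,\dots,q$
$$
d_i=t-n_{i-1}-2^{q-i},\qquad b_i=H(8d_i),\qquad n_i=n_{i-1}+2^{q-i}b_i,
$$
and put $\pi=\prod_iH(64d_i^2-1)$. If $\pi>0$, the $b_i$ are exactly the binary digits of $\lfloor t\rfloor$. If $\operatorname{dist}(t,\mathbb Z)\ge\frac14$, then $\pi=1$. Consequently, when $\pi<1$, the same procedure applied to $t+\frac12$ is exact.

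Choosing $t$ or $t+\frac12$ in each coordinate gives $2^d$ branches. In each branch, feed the digits to a Boolean circuit that computes the coefficients of the nearby $\ell_a$, with gates written as $b\,b'$ and $1-b$. Then evaluate the formula for $f_h$. Add the branches, weighted by the corresponding products of factors $\pi$ and $1-\pi$. These weights sum to $1$, and every branch of nonzero weight returns $f_h(z)$. Values are bounded in all branches, since the Boolean gates preserve $[0,1]$.

To remove the extra gate, use the Newton–Schulz iteration $s_0(t)=t$, $s_{i+1}=s_i(3-s_i^2)/2$. Each $s_i$ is odd, and is an increasing concave self-map of $[0,1]$. One step multiplies $(1-s_i)/s_i$ by $(2-s_i-s_i^2)/(3-s_i^2)\le\frac23$. So for $t\in[0,1]$,
$$
t\big(1-s_i(t)\big)\le(2/3)^i,\qquad t^2s_i'(t)\le2t\big(1-s_i(t/2)\big)\le4(2/3)^i .
$$
Thus $t^2(1+s_i(t))/2$ converges geometrically to $t_+^2$ in $C^1[-1,1]$. Rescale this approximation and substitute it for the extra gates. Each gate amplifies errors in values and gradients by a factor of at most $\Lambda$, so polynomially many iterations suffice. ∎

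**Proposition 5.1 (quadratic simulation).** *Given an admissible $f$, a fixed cube $D$ and $\delta>0$, one can construct in polynomial time a quadratic polynomial $F(z,w)$ and $\delta'>0$ with the following property. If $z\in D$ and $w$ is $\delta'$-stationary for maximizing $F(z,\cdot)$ on $[0,1]^k$, then $\|\nabla_zF(z,w)-\nabla f(z)\|\le\delta$.*

*Proof.* Let $D'$ be $D$ enlarged by $1$ on every side. By Lemma 5.1 we may assume that $f$ is computed by a bounded circuit on $D'$. Using $4ab=(a+b)^2-(a-b)^2$ and rescaling, write the circuit as
$$
\gamma_j=t_j^2\quad(1\le j\le r),\qquad f=t_{r+1},
$$
where $t_j$ is an affine function of $(z',\gamma_1,\dots,\gamma_{j-1})$. Denote the resulting values by $\bar\gamma(z')$ and $\bar t_j(z')$. We may assume $|\bar t_j|\le\frac12$ on $D'$ for $j\le r$.

**Step 1: convex constraints.** Put
$$
Q(z',\gamma):=t_{r+1}-\sum_{j=1}^rK^{r+1-j}(\gamma_j-t_j^2),\qquad C:=\{(z',\gamma)\mid z'\in D',\ t_j^2\le\gamma_j\le2\ \ (j\le r)\}.
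$$
Suppose that $(z',\gamma)\in C$, $\operatorname{dist}(z',D)\le\frac12$, $0<\eta\le\frac14$, and that $\lambda\in\mathbb R^d$ satisfies
$$
\nabla Q(z',\gamma)^T\big(z''-z',\,\bar\gamma(z'')-\gamma\big)+\lambda^T(z''-z')\le\eta\qquad\forall z''\in D'. \tag{5.1}
$$
We claim that $\|\nabla f(z')+\lambda\|\le\Lambda\sqrt\eta$ if $K$ is large enough.

Let $\epsilon_j=\gamma_j-t_j^2\ge0$ and $\Delta_j=t_j-\bar t_j(z')$. Then $|\Delta_j|\le2$ for $j\le r$. By induction, $|\Delta_j|\le\Lambda\sum_{i<j}\epsilon_i$ for $j\le r+1$, with $\Lambda$ independent of $K$. Since $\gamma_j-\bar\gamma_j=\epsilon_j+2t_j\Delta_j-\Delta_j^2$, the left side of (5.1) at $z''=z'$ equals
$$
-\Delta_{r+1}+\sum_{j=1}^rK^{r+1-j}(\epsilon_j-\Delta_j^2).
$$
For large $K$ this is at least $\sum_j\epsilon_j$. Hence $\|\gamma-\bar\gamma(z')\|\le\Lambda\eta$.

Now $Q(\cdot,\bar\gamma(\cdot))=f$, and the first two derivatives of $\bar\gamma$ are bounded by $\Lambda$. So (5.1) gives
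$$
(\nabla f(z')+\lambda)^T(z''-z')\le\Lambda\big(\eta+\|z''-z'\|^2\big).
$$
Taking $\|z''-z'\|=\sqrt\eta$ proves the claim.

**Step 2: linear constraints.** Replace each constraint $t_j^2\le\gamma_j$ by the following, with new variables $s_1,\dots,s_q$, where $\tau_0:=t_j$ and $\tau_i:=s_i-2^{-i}$:
$$
s_i\ge|\tau_{i-1}|\quad(1\le i\le q),\qquad|\tau_q|\le2^{-q},\qquad\gamma_j\ge4^{-q}+\sum_{i=1}^q(2^{1-i}s_i-4^{-i}).
$$
Since $\tau_{i-1}^2\le s_i^2=\tau_i^2+2^{1-i}s_i-4^{-i}$, these imply $t_j^2\le\gamma_j$. Conversely, if $|t_j|\le1$, the choice $s_i=|\tau_{i-1}|$ makes $\gamma_j=t_j^2+4^{-q}$ feasible.

The resulting polytope $\Pi$ therefore projects into $C$. Its projection comes within $\Lambda4^{-q}$ of each point $(z'',\bar\gamma(z''))$. After adding slack variables and rescaling, $\Pi=\{w\in[0,1]^k\mid Aw=b\}$.

**Step 3: box constraints.** Put
$$
F_1:=Q(z',\gamma)-\tfrac{K_1}2\|z-z'\|^2,\qquad F:=F_1-\tfrac{K_2}2\|Aw-b\|^2 .
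$$
If $w$ is $\delta'$-stationary, then for every $w^*\in\Pi$,
$$
\nabla_wF_1^T(w^*-w)+K_2\|Aw-b\|^2\le\delta'.
$$
Thus $\|Aw-b\|^2\le\Lambda/K_2$. Hoffman's bound [15], whose constant is at most exponential in the bit size of $A$, gives a point of $\Pi$ within $\Lambda/\sqrt{K_2}$ of $w$.

The coordinates $(z',\gamma)$ of that point satisfy (5.1) with $\lambda=K_1(z-z')$. Once $K_1$ is chosen, both $\eta$ and $\|\nabla_zF(z,w)+\lambda\|$ can be made as small as required by choosing $q$, then $K_2$, then $\delta'$. Taking $z''=z$ in (5.1) gives $K_1\|z-z'\|^2\le\Lambda$, with $\Lambda$ independent of $K_1$. So for large $K_1$, Step 1 applies and $\nabla f(z')$ is as close as required to $\nabla f(z)$. The result follows. ∎

**Theorem 5.1 (lower bounds).** KKT($\mathcal S$) *is always* PPAD*-hard. It is* FREGE*-hard if every component of $Z$ has Euler characteristic zero.*

*Proof.* It suffices to construct admissible objectives with a fixed number of box variables. Indeed, apply Proposition 5.1 and give the new variables to the maximizing player. For small $\varepsilon$, an $\varepsilon$-KKT point for $F$ yields an $(\varepsilon+\delta)$-KKT point for $f$, with the same multipliers for the original constraints.

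Suppose all Euler characteristics vanish. Given an instance of RUN, apply Proposition 4.1 to the field $v$ of Lemma 2.2, with $\delta_0\le\min_Z\|v\|$. At an $\varepsilon$-KKT point,
$$
\nabla_zf^Tv=\nabla_zL^Tv-\sum_i\alpha_i\nabla\phi_i^Tv_x+\sum_j\beta_j\nabla\varphi_j^Tv\le O(\varepsilon).
$$
To see the inequality, note that constraints within a fixed margin of being active contribute nonpositive terms, by compatibility. The other constraints have multipliers of size $O(\varepsilon)$. For small $\varepsilon$, Proposition 4.1 now forces $\xi$ to be revealing. Proposition 2.1 gives FREGE-hardness.

For PPAD-hardness, start from the problem of finding an approximate fixed point of a Lipschitz, polynomial-time computable map $\Gamma:[0,1]^2\to[0,1]^2$, with accuracy given in binary. This is PPAD-complete [7]. Interpolating $\Gamma$ on a fine grid with the weights $\omega$, we may assume that it is admissible. By Proposition 2.1, the same instance reduces to an instance of RUN.

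Apply Proposition 4.1 with this instance and $v(\zeta)=\Gamma(\zeta)-\zeta$, where $\zeta$ consists of two inner box variables. The objective ignores $x$ and $y$. At an $\varepsilon$-KKT point, testing $\zeta$ against $\Gamma(\zeta)$ gives $\nabla_\zeta f^Tv\le O(\varepsilon)$. So either $\|v(\zeta)\|<\delta_0$ or $\xi$ is revealing. Either outcome solves the instance. ∎

## 6 Upper bounds

In this section the bounds on $\xi$ are included in $\phi$, and those on $w$ in $\varphi$. Extend $e$ by the component $2-4t$ for each box variable $t$, so that (2.1) still holds.

**Lemma 6.1 (restoring feasibility).** *Let $\operatorname{dist}(z,Z)\le\sigma_0$ and $\|(\xi,w)\|_\infty\le3$. Suppose that $\alpha$ and $\beta$ are supported on violated constraints, $\beta\ge0$, the entries of $\alpha$ have a common sign, and $\|\nabla L\|\le\varepsilon/2$. Then $\|\alpha\|+\|\beta\|\le\Lambda$, where $\Lambda$ depends only on the instance. If also $\alpha\ge0$ and all violations are at most a small enough $\tau$, then adding $2\tau e$ to the point gives an $\varepsilon$-KKT point.*

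*Proof.* Multiplying the inner part of $\nabla L$ by the inner part of $e$ bounds $\sum_j\beta_j$. The outer parts then bound $|\sum_i\alpha_i|$. By (2.1), the step $2\tau e$ restores feasibility. It changes $\nabla L$ and the constraint values by at most $\Lambda\tau$. ∎

The next proof adapts the treatment of the hairy ball theorem by Goldberg and Hollender [12]. We use their theorem that the following problem is in PPAD: given a succinct directed graph of bounded degree and a vertex whose in-degree and out-degree differ, find another such vertex.

**Theorem 6.1 (nonzero Euler characteristic).** *If $\chi(Z_0)\ne0$ for some component $Z_0$ of $Z$, then* KKT($\mathcal S$) *is in* PPAD.

*Proof.* Fix a Lipschitz piecewise polynomial field $W$ on $\mathbb R^{n+m}$, with rational data, such that:

- $W=-e$ on a small neighborhood $U$ of $Z_0$;
- $W(z)=z$ for large $\|z\|$;
- outside $U$, $W$ has finitely many zeros $p_i$, all rational, and near each of them $W(z)=\operatorname{diag}(s_i,1,\dots,1)(z-p_i)$ with $s_i=\pm1$.

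To obtain it, extend $-e$ smoothly, make the zeros outside $U$ nondegenerate, straighten the field near them, and approximate. By Lemma 2.2, $\sum_is_i=1-\chi(Z_0)$.

Fix a piecewise affine cutoff $\kappa(z)$, supported in $U$ and equal to $1$ near $Z_0$. Put $\zeta=(\xi,w)$, $\alpha=K\phi_+$ and $\beta=K\varphi_+$. Let $V_0$ be $\nabla L$ with the signs of its $y$- and $w$-components reversed, and set
$$
V:=\kappa V_0+(1-\kappa)\,(W(z),\zeta).
$$
By (2.1), the $z$-part of $V_0$ has inner product at most $\Lambda-K\nu(z)$ with $e(z)$, where $\nu(z)$ is the total violation of the constraints of $\mathcal S$. So for large $K$, $V$ is bounded away from zero where $0<\kappa<1$.

Where $2\le\|\zeta\|_\infty\le3$, a coordinate of $\zeta$ of largest modulus has the same sign as the corresponding coordinate of $V$, and the latter has modulus at least $1$. Interpolate there between $V$ and the identity. This creates no approximate zeros, and makes $V$ the identity near the boundary of a large cube. Every approximate zero of $V$ is now either close to some $(p_i,0)$ or has $\kappa=1$. In the second case Lemma 6.1 gives an $\varepsilon$-KKT point, since the violations are at most $\Lambda/K$.

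Take a fine Kuhn triangulation of the cube. Label a vertex by the least $j$ with $V_j<0$, or by $0$ if there is none. On a fully labelled simplex every coordinate of $V$ changes sign, so $V$ is small there.

Near $(p_i,0)$ there is exactly one fully labelled simplex, and its orientation is $s_i$. It increments the coordinates in their natural order if $s_i=1$, and with the first coordinate moved to the end if $s_i=-1$. Likewise, exactly one boundary facet carries all nonzero labels.

In the usual directed graph for Sperner's lemma [22], this facet is a source. Fully labelled simplices are sinks or sources according to their orientation, and all other vertices are balanced. Merge the facet and the known simplices into one vertex. Its imbalance is $1-\sum_is_i=\chi(Z_0)\ne0$, and any other unbalanced vertex yields an $\varepsilon$-KKT point. ∎

For the general upper bound we discretize the proof of Theorem 3.1. The only logical ingredient is the following lemma.

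**Lemma 6.2 (a principle of linear algebra).** *The following problem is in* FREGE*. The input consists of $R$ in binary, a sparse vector $c$, and circuits listing the nonzero entries in each column of exponentially large matrices $A_r,B_r,D_r$ over $\mathbb F_2$, for $0\le r\le R$. With $\mathbf e$ the first unit vector, find a column in which one of these identities fails:*
$$
D_0c=\mathbf e,\qquad B_r\mathbf e=\mathbf e,\qquad D_{r+1}A_r=B_rD_r\ \ (r<R),\qquad\mathbf e^TD_R=0 .
$$

*Proof.* A failure can be checked in polynomial time. By padding, assume $R=2^q$, and suppose all identities hold. By induction on $j\le q$, there are matrices $A^j_r$ and $B^j_r$, for $r\le R-2^j$, with
$$
D_{r+2^j}A^j_r=B^j_rD_r,\qquad B^j_r\mathbf e=\mathbf e .
$$
For the induction step, take $A^{j+1}_r=A^j_{r+2^j}A^j_r$ and $B^{j+1}_r=B^j_{r+2^j}B^j_r$. At $j=q$ we get $0=\mathbf e^TD_RA^q_0c=\mathbf e^TB^q_0\mathbf e=1$.

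This is a proof in $U^1_2$. That theory defines the cardinality of bounded sets and has $\Delta^{1,b}_1$ comprehension and induction [6, Chapters 9–10]. It therefore proves that finite sums can be interchanged, and that products of these matrices exist and are associative. The induction hypothesis is a $\Sigma^{1,b}_1$ formula, and the induction has only $q$ steps, as the length induction of $U^1_2$ permits. ∎

**Theorem 6.2 (all regular systems).** KKT($\mathcal S$) *is in* FREGE.

*Proof.* Regard $\xi$ as a coordinate of $x$. The enlarged system is still regular and has $n\ge1$. Only $w$ has variable dimension.

**Step 1: a fixed cycle and cocycle.** Proposition 3.1 gives $p\ge1$, a class in $H_p(\tilde Z,\tilde Z_\partial)$, and a cohomology class with value $1$ on it. Since $Z$ and $Z_\partial$ are compact neighborhood retracts, the covering and the cohomology class extend to a pair $(U,U_\partial)$ of rational polyhedral neighborhoods. Triangulate this pair. Represent the class by a cocycle $\mu$ on the ordered simplices of $\tilde U$ that vanishes on $\tilde U_\partial$.

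Label each point of $\tilde U$ by a vertex with largest barycentric coordinate. If a tuple of points has diameter below a fixed threshold, all its labels are vertices of the smallest simplex containing its first point. Through these labels, $\mu$ becomes a polynomial-time computable cocycle on such tuples. It vanishes on tuples in $\tilde U_\partial$.

Fix $\sigma\in(0,\frac12)$ so small that the set
$$
W:=\{z\mid\operatorname{dist}(z,Z)\le\sigma_0,\ \|\phi_+\|^2\le3\sigma^2,\ \|\varphi_+\|\le\sigma\}\qquad(\text{with }w=0)
$$
lies in $\operatorname{int}U$ and within $\sigma_0/2$ of $Z$, and its points with $x\notin\operatorname{int}X$ lie in $\operatorname{int}U_\partial$.

Push a representative of the homology class slightly along $\bar e$, and approximate it by small rational affine simplices. This gives a fixed ordered $p$-chain $c$ with $\mu(c)=1$. Its simplices lie over the part of $W$ where $\varphi\le0$ and $\|\phi_+\|<\sigma$. Those of $\partial c$ also satisfy $x\notin X$.

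We work in $\tilde U\times\mathbb R^k$, place $c$ at $w=0$, and let $\mu$ ignore $w$. A point is stored as its projection together with its sheet. Barycenters and short steps are computed in local charts.

**Step 2: a penalty function.** Let the positive integer $\Lambda_0$ bound $|f|$ on $\{\operatorname{dist}(z,Z)\le\sigma_0\}\times[-1,2]^k$. With $t=\|\phi_+\|^2$, put
$$
F:=f+K_1t(2\sigma^2-t)-K_2\|\varphi_+\|^2,
$$
and let $\Omega$ be the part of that domain where $F\ge-\Lambda_0-1$. If $K_1$ and then $K_2$ are large enough, the following hold.

- (a) $\Omega\subseteq W\times[-\sigma,1+\sigma]^k$, and points of $\Omega$ with $F>\Lambda_0$ lie over $U_\partial$.
- (b) $F\ge-\Lambda_0$ on $c$, and $F\ge3\Lambda_0+3$ on $\partial c$.
- (c) A point of $\Omega$ with $F\le\Lambda_0+2$ and $\|\nabla F\|\le\varepsilon/2$ yields an $\varepsilon$-KKT point.

Properties (a) and (b) follow directly from the formula for $F$. For (c), note that $\nabla F=\nabla L$ with $\alpha=4K_1(\sigma^2-t)\phi_+$ and $\beta=2K_2\varphi_+$. Lemma 6.1 bounds these multipliers independently of $K_1$ and $K_2$. Hence $K_2\|\varphi_+\|^2\le1$, and
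$$
|\sigma^2-t|\sqrt t\le\Lambda/K_1,\qquad K_1t(2\sigma^2-t)\le2\Lambda_0+3 .
$$
The first inequality puts $t$ near $0$ or near $\sigma^2$, and the second excludes $\sigma^2$. So $\alpha\ge0$, the violations are small, and Lemma 6.1 applies.

**Step 3: subdividing and pushing upward.** Let $\Lambda_1\ge1$ bound $\|\nabla F\|$ and its Lipschitz constant. Choose $h$ such that $h\Lambda_1$ is at most $1/(2p)$ and is small relative to the fixed margins of Step 1. Choose $\gamma\le h\varepsilon^2/16$ with $1/\gamma$ an integer, and $\delta\le\gamma/(2\Lambda_1)$.

After a polynomial number $R_0$ of barycentric subdivisions, $c$ has mesh at most $\delta$. Put $R=R_0+(2\Lambda_0+1)/\gamma$. For a small tuple $\tau$ with barycenter $a$, define $b_r(\tau):=a$ if $r<R_0$. For $r\ge R_0$, let $b_r(\tau)$ be $a+h\nabla F(a)$, rounded to a grid with error at most $\delta/(4p+4)$.

Let $*$ denote prepending a point to a tuple. On augmented ordered chains, define linear maps by $\mathsf T_r\emptyset=\emptyset$, $\mathsf H_r\emptyset=0$ and
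$$
\mathsf T_r\tau=b_r(\tau)*\mathsf T_r\partial\tau,\qquad\mathsf H_r\tau=b_r(\tau)*(\tau+\mathsf H_r\partial\tau).
$$
Since $\partial(a*\tau)=\tau+a*\partial\tau$, induction on the dimension gives
$$
\partial\mathsf T_r=\mathsf T_r\partial,\qquad\partial\mathsf H_r+\mathsf H_r\partial=\mathrm{id}+\mathsf T_r. \tag{6.1}
$$
As $p$ is fixed, these expressions have a bounded number of terms.

We next define sets $\mathcal A_r$ of $(p+1)$-tuples and $\mathcal B_r$ of $p$-tuples.

- For $r\le R_0$, they consist of the tuples that lie in one simplex of $c$ and of $\partial c$, respectively. We require diameter at most $(p/(p+1))^r$ times the mesh of $c$, and denominators dividing $((p+1)!)^r$ times a common denominator of $c$.
- For $r>R_0$, they consist of the tuples of grid points over $\Omega$ of diameter at most $\delta$. At all points of the tuple we require $F\ge-\Lambda_0+(r-R_0)\gamma$ for $\mathcal A_r$, and $F\ge3\Lambda_0+3-(r-R_0)\gamma$ for $\mathcal B_r$.

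For $r<R_0$, the map $\mathsf T_r$ sends both sets into the spans of their successors. For $r\ge R_0$, the new diameters are at most
$$
\frac p{p+1}\Big(1+\frac1{2p}\Big)\delta+\frac{\delta}{2p+2}=\delta .
$$
Averaging and rounding lower $F$ by at most $2\Lambda_1\delta\le\gamma$, and the gradient step raises it by at least $\frac h2\|\nabla F\|^2$. Hence $\mathsf T_r\mathcal B_r\subseteq\operatorname{span}\mathcal B_{r+1}$ always. For $\tau\in\mathcal A_r$, we have $\mathsf T_r\tau\in\operatorname{span}\mathcal A_{r+1}$ unless the barycenter of some face of $\tau$ satisfies (c).

By (a) and (b), $\mu\mathsf H_r$ vanishes on $\mathcal B_r$, and $\mu$ vanishes on $\mathcal A_R$.

**Step 4: the reduction.** Let $\pi_r$ delete from a chain the tuples in $\mathcal B_r$. For $\tau\in\mathcal A_r$, let $A_r\tau$ be the part of $\mathsf T_r\tau$ in $\mathcal A_{r+1}$, and put
$$
D_r\tau:=\big(\mu(\tau),\ \pi_r\partial\tau\big).
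$$
The other columns of $A_r$ and $D_r$ are zero. For $s\in\mathbb F_2$ and a $(p-1)$-chain $\rho$, put
$$
B_r(s,\rho):=\big(s+\mu(\mathsf H_r\rho),\ \pi_{r+1}\mathsf T_r\rho\big),
$$
with zero columns for tuples on which these maps are undefined.

With $\mathbf e=(1,0)$, we have $D_0c=\mathbf e$, $B_r\mathbf e=\mathbf e$ and $\mathbf e^TD_R=0$. By (6.1), the cocycle property of $\mu$ and Step 3, the identity $D_{r+1}A_r\tau=B_rD_r\tau$ holds whenever $\tau\notin\mathcal A_r$ or $\mathsf T_r\tau\in\operatorname{span}\mathcal A_{r+1}$. So every solution of this instance of Lemma 6.2 exhibits a point satisfying (c). ∎

Theorems 5.1, 6.1 and 6.2 together prove Theorem 1.1.

## 7 Concluding Remarks

Under MFCQ and compactness, the first-order system satisfied by calm local minimax points always has a solution. For quadratic objectives, the Euler characteristics of the components of the feasible set determine how hard a solution is to find. When they all vanish, fixed point theory no longer guarantees a solution, and the problem is complete for a class containing PLS, PPA and PPP.

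The lower bounds use exponentially small tolerances, whereas those of [4, 5] hold for inverse polynomial ones. The upper bounds treat the constraint system as fixed and do not cover equality constraints. The complexity when nonconvex coupled constraints are themselves part of the input is left open.
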